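\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,left=3.1cm,bottom=2.7cm,right=3.1cm,top=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An elementary proof of the parametric rate for the invariant density estimation of scalar jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amorino and Nualart proved that the kernel estimator of the invariant density of a one-dimensional jump-diffusion, observed on $[0,T]$, has pointwise quadratic risk of order $\frac1T$. We give a short proof of this theorem from It\^o's formula and the strong Markov property. It uses no transition density and no ergodicity or mixing theorem. The conclusion is also stronger: the bound is uniform on the real line, and the L\'evy measure only needs a finite second moment.
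\end{abstract}

\noindent{\bf Keywords:} invariant density estimation, diffusion with jumps, convergence rate, occupation time, hitting time

\section{Introduction}

Diffusions with jumps are common models in finance and neuroscience, and their long-run behaviour is summarised by the invariant density. We study the estimation of this density, denoted by $\mu$, for the real-valued equation
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^t b(X_s)ds+\int_0^t a(X_s)dB_s+\int_0^t\!\int_{\R_0}\gamma(X_{s^-})z\,(\nu(ds,dz)-F(z)dz\,ds).
\end{equation}
Here $\R_0=\R\setminus\{0\}$, $B$ is a Brownian motion, $\nu$ is a Poisson random measure with intensity $F(z)dz\,ds$, and $X_0$, $B$, $\nu$ are independent. The data consist of a stationary trajectory $(X_t)_{t\in[0,T]}$.

It has been known since Castellana and Leadbetter \cite{CL} that continuous observation can give a density estimator a quadratic risk of order $\frac1T$. For scalar diffusions without jumps this is obtained through local time, see \cite[Chapter 4]{Kut}. For equation \eqref{eq:model}, Amorino and Gloter \cite{AG} reached this rate up to a power of $\log T$. Amorino and Nualart \cite[Theorem 1]{AN} removed the logarithm, with a constant that grows exponentially in the point of estimation. Their proof combines a Duhamel decomposition of the transition density, Fourier inversion and exponential ergodicity. They also establish asymptotic normality and minimax lower bounds, which we do not revisit.

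The simplest earlier route that we know of is that of Dexheimer, Strauch and Trottner \cite[Proposition 2.1 and Lemma 2.3]{DST}. They observe that a bounded transition density turns convergence in total variation into locally uniform convergence of densities, so that Fourier analysis can be avoided. For equation \eqref{eq:model}, both routes rest on two substantial inputs. One is a short-time heat kernel bound, obtained by the parametrix method in \cite{CHXZ}. The other is a rate of convergence to equilibrium, obtained through the Meyn--Tweedie theory as in \cite{Mas} and \cite{AG}.

In this paper we dispense with both inputs. The variance of $\int_0^Tf(X_t)dt$ is governed by the dependence on $x$ of
$$u_t(x):=\E_x\int_0^tf(X_s)ds.$$
Once the process started from $x$ has reached the origin, it is a delayed copy of the process started from $0$. Hence $u_t(x)-u_t(0)$ involves only two time intervals, each as long as the delay, however large $t$ is. It\^o's formula for a convex function bounds the contribution of such an interval in terms of $\|f\|_1$. It\^o's formula for a concave function of $|x|$ bounds the mean delay. Since the $L^1$ norm of a rescaled kernel does not depend on the bandwidth, the rate $\frac1T$ follows.

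These devices have a history. The convexity argument is the one-dimensional form of Krylov's estimate, see \cite{Kry} and, for semimartingales with jumps, \cite{Mel}. Comparing time averages after a random delay is the shift-coupling of \cite{AT} and \cite{RR}, and is close to the bounds for the Poisson equation in \cite{GM}. Concave test functions are a standard tool in coupling arguments, see \cite{CW}, \cite{Ebe} and, for L\'evy noise, \cite{Maj}. Our contribution is to combine them for this problem. What keeps the proof short is that, on an increasing concave function of $|x|$, the jumps cost no more than an additional integrable drift.

Section \ref{S:results} contains the assumptions and the theorem. The estimates on occupation times, hitting times and $u_t$ are in Section \ref{S:prel}, and the theorem is deduced from them in Section \ref{S:proof}.

We write $\|\cdot\|_1$ for the norm of $L^1(\R,dx)$. The letter $c$ stands for a finite constant, not always the same, which depends only on the model and, in the bounds for the estimator, on $\beta$, $\mathcal L$ and $K$.

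\section{Model assumptions and main result}\label{S:results}

We work under the following conditions.
\begin{enumerate}
\item[{\bf H1}] The functions $b$, $a^2$ and $\gamma$ are bounded and Lipschitz, and $\theta:=\frac12\inf a^2>0$.
\item[{\bf H2}] There are $\rho,c_1,c_2>0$ such that $xb(x)\le-c_1|x|+c_2$ whenever $|x|\ge\rho$.
\item[{\bf H3}] $\int_{\R_0}z^2F(z)dz<\infty$.
\end{enumerate}

Replacing $a$ by $|a|$ and $B$ by $\int_0^\cdot\sgn(a(X_s))dB_s$, we may suppose that $a$ is Lipschitz. We use the basic theory of equations with Lipschitz coefficients (see \cite[Chapter 6]{App}): \eqref{eq:model} has a unique c\`adl\`ag solution, this solution is strong Markov, and $x\mapsto\E_xf(X_t)$ is continuous for bounded continuous $f$. Here $\E_x$ refers to $X_0=x$.

Let $\pi$ be an invariant probability and $\mu$ its density. As in \cite{AN}, the observed process is stationary, that is, $X_0$ has law $\pi$; we then write $\E_\pi$. The existence, uniqueness and absolute continuity of $\pi$ belong to the setting of \cite{AN}, but they also follow from our estimates (Remark \ref{rem:pi}).

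Let $\beta\ge1$ and $k=\lfloor\beta\rfloor$. The H\"older class $\mathcal H_1(\beta,\mathcal L)$ consists of the $k$ times differentiable functions $\mu$ such that $\|\mu^{(j)}\|_\infty\le\mathcal L$ for $0\le j\le k$ and
$$|\mu^{(k)}(x)-\mu^{(k)}(y)|\le\mathcal L|x-y|^{\beta-k},\qquad x\neq y.$$
Let $K$ be a bounded measurable function supported in $[-1,1]$, with $\int K(y)dy=1$ and $\int y^jK(y)dy=0$ for $1\le j\le k$. The estimator with bandwidth $h$ is
$$\hat\mu_{h,T}(x):=\frac1{Th}\int_0^TK\Big(\frac{x-X_t}{h}\Big)dt.$$

\begin{theorem}\label{th:main}
Assume {\bf H1}--{\bf H3}, and let $\mu\in\mathcal H_1(\beta,\mathcal L)$ with $\beta\ge1$. There is a constant $c$ such that, for every $T>0$ and $h>0$,
\begin{equation}\label{eq:main}
\sup_{x\in\R}\E_\pi\big[|\hat\mu_{h,T}(x)-\mu(x)|^2\big]\le c\Big(h^{2\beta}+\frac1T\Big).
\end{equation}
In particular, for $T\ge1$ and $h=T^{-1/2}$ the left-hand side is at most $\frac{2c}T$.
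\end{theorem}

\begin{remark}
Theorem \ref{th:main} contains \cite[Theorem 1]{AN}, which bounds the risk at $x$ by $ce^{\epsilon|x|}(h^{2\beta}+\frac1T)$, for $h\le1$ and small $\epsilon>0$, under six assumptions {\bf A1}--{\bf A6}. Indeed, {\bf H1} is part of {\bf A1}, {\bf H2} is {\bf A2}, and {\bf H3} follows from the exponential moment condition {\bf A4}. We do not need the lower bound on $\gamma$, the conditions {\bf A3} and {\bf A5} on $F$, or the smoothness condition {\bf A6} on $a^2$. Moreover, the factor $e^{\epsilon|x|}$, discussed in \cite[Remark 1]{AN}, disappears without any further hypothesis.
\end{remark}

\section{Preliminary results}\label{S:prel}

We first record what It\^o's formula gives. Let $\mathcal D$ be the set of $\phi\in C^2(\R)$ with $\phi'$ and $\phi''$ bounded. For $\phi\in\mathcal D$ the function
$$A\phi(x):=\tfrac12a^2(x)\phi''(x)+b(x)\phi'(x)+\int_{\R_0}\big[\phi(x+\gamma(x)z)-\phi(x)-\gamma(x)z\phi'(x)\big]F(z)dz$$
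is bounded. For any initial law, $M_t:=\phi(X_t)-\phi(X_0)-\int_0^tA\phi(X_s)ds$ is a martingale with $d\langle M\rangle_t\le v\|\phi'\|_\infty^2dt$, where $v:=\|a\|_\infty^2+\|\gamma\|_\infty^2\int z^2F(z)dz$. If $\sigma\le\tau$ are stopping times with $\E\tau<\infty$, then $M$ stopped at $\tau$ is bounded in $L^2$, and so
\begin{equation}\label{eq:dynkin}
\E[\phi(X_\tau)-\phi(X_\sigma)]=\E\int_\sigma^\tau A\phi(X_s)ds.
\end{equation}
The same decomposition for $\phi(x)=x$ shows that
\begin{equation}\label{eq:incr}
\E|X_\tau-X_\sigma|\le\|b\|_\infty\E[\tau-\sigma]+\sqrt{v\,\E[\tau-\sigma]}\le c(1+\E[\tau-\sigma]).
\end{equation}
Two identically distributed variables with an integrable difference have a centred difference: truncate both at $\pm n$ and use dominated convergence. Thus \eqref{eq:dynkin}, with $X_0\sim\pi$, $\sigma=0$ and $\tau=1$, yields
\begin{equation}\label{eq:inv}
\int_\R A\phi\,d\pi=0,\qquad\phi\in\mathcal D.
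\end{equation}
Finally, with $\kappa:=c_1/2$ and $R:=\max(\rho,2c_2/c_1)+\|b\|_\infty+\kappa$, condition {\bf H2} implies
\begin{equation}\label{eq:drift}
\sgn(x)b(x)\le-\kappa+(R-|x|)^+,\qquad x\in\R.
\end{equation}

The first lemma comes from convex test functions.

\begin{lemma}\label{lem:occ}
Let $f\in C_c(\R)$, and let $\sigma\le\tau$ be stopping times with $\E_x\tau<\infty$. Then
\begin{enumerate}
\item[\textnormal{(i)}] $\E_x\int_\sigma^\tau|f(X_s)|ds\le c\|f\|_1(1+\E_x[\tau-\sigma])$;
\item[\textnormal{(ii)}] $\int_\R|y|\,\pi(dy)\le c$;
\item[\textnormal{(iii)}] $\int_\R(1+|y|)|f(y)|\,\pi(dy)\le c\|f\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\phi\in\mathcal D$ is convex, the jump term in $A\phi$ is nonnegative. Hence
\begin{equation}\label{eq:convex}
\theta\phi''\le A\phi+\|b\|_\infty|\phi'|.
\end{equation}

(i) Take $\phi'(y)=\int_0^y|f(w)|dw$, so that $|\phi'|\le\|f\|_1$. By \eqref{eq:convex} and \eqref{eq:dynkin},
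$$\theta\,\E_x\int_\sigma^\tau|f(X_s)|ds\le\|f\|_1\big(\E_x|X_\tau-X_\sigma|+\|b\|_\infty\E_x[\tau-\sigma]\big),$$
and we conclude by \eqref{eq:incr}.

(ii) Take $\phi'(y)=n\tanh(y/n)$. It has the sign of $y$, $|\phi'(y)|\le|y|$ and $0\le\phi''\le1$. Taylor's formula and \eqref{eq:drift} give
\begin{equation}\label{eq:moment}
A\phi\le\tfrac v2+R^2-\kappa|\phi'|.
\end{equation}
By \eqref{eq:inv}, $\int|\phi'|d\pi\le c$. Let $n\to\infty$ and apply Fatou's lemma.

(iii) Take $\phi'(y)=\int_0^y(1+|w|)|f(w)|dw$, so that $|\phi'(y)|\le(1+|y|)\|f\|_1$. Integrate \eqref{eq:convex} against $\pi$, and use \eqref{eq:inv} and (ii).
\end{proof}

The second lemma says that the process comes arbitrarily close to the origin within a bounded mean time, although it can jump over it.

\begin{lemma}\label{lem:hit}
For $\delta>0$ let $\tau_\delta:=\inf\{t\ge0:|X_t|<\delta\}$. Then $\E_x\tau_\delta\le c|x|$ for every $x\in\R$, with $c$ independent of $\delta$.
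\end{lemma}

\begin{proof}
For $r>0$ set
$$g(r):=(R-r)^++2\int_{\R_0}(\|\gamma\|_\infty|z|-r)^+F(z)dz.$$
By Tonelli's theorem and {\bf H3},
$$\int_0^\infty g(r)dr=\frac{R^2}2+\|\gamma\|_\infty^2\int_{\R_0}z^2F(z)dz<\infty.$$
As $g$ is nonincreasing, it is finite on $(0,\infty)$, and it is continuous there by dominated convergence. Define $\psi$ on $[0,\infty)$ by
$$\psi(0)=0,\qquad\psi'(r)=\exp\Big(\frac1\theta\int_r^\infty g(s)ds\Big).$$
Then $1\le\psi'\le c$ and $\theta\psi''=-g\psi'\le0$ on $(0,\infty)$. In particular $\psi$ is concave.

Put $\phi(y):=\chi(y)\psi(|y|)$, where $\chi:\R\to[0,1]$ is smooth, vanishes near $0$, and equals $1$ for $|y|\ge\delta/2$. Then $\phi\in\mathcal D$ and $0\le\phi\le\psi(|\cdot|)$. Let $r=|y|\ge\delta$ and $\xi\in\R$, and write $w:=r+\xi\sgn(y)$, so that $|y+\xi|=|w|$. By concavity,
\begin{align*}
\phi(y+\xi)-\phi(y)-\xi\phi'(y)&\le\psi(|w|)-\psi(r)-(w-r)\psi'(r)\\
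&\le(|w|-w)\psi'(r)\le2(|\xi|-r)^+\psi'(r).
\end{align*}
We use this with $\xi=\gamma(y)z$ in the jump term of $A\phi(y)$, and \eqref{eq:drift} in the drift term. Since $\psi''\le0$, we obtain
$$A\phi(y)\le\theta\psi''(r)+(g(r)-\kappa)\psi'(r)=-\kappa\psi'(r)\le-\kappa,\qquad|y|\ge\delta.$$
Now \eqref{eq:dynkin} and $\phi\ge0$ give $\kappa\,\E_x[\tau_\delta\wedge n]\le\phi(x)\le\psi(|x|)\le c|x|$. The function $\psi$ does not depend on $\delta$, and the lemma follows as $n\to\infty$.
\end{proof}

Together, the two lemmas give the following bound, which is uniform in time. It takes the place of conditions {\bf WCL1} and {\bf WCL2} of \cite{AN}.

\begin{proposition}\label{prop:shift}
Let $f\in C_c(\R)$ and $u_t(x):=\E_x\int_0^tf(X_s)ds$. For all $t\ge0$ and $x\in\R$,
$$|u_t(x)-u_t(0)|\le c\|f\|_1(1+|x|).$$
\end{proposition}

\begin{proof}
With $\tau=\tau_\delta$, we have
$$\int_0^tf(X_s)ds-\int_\tau^{\tau+t}f(X_s)ds=\int_0^\tau f(X_s)ds-\int_t^{t+\tau}f(X_s)ds.$$
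By the strong Markov property, the left-hand side has mean $u_t(x)-\E_xu_t(X_\tau)$. Each integral on the right runs between two stopping times that differ by $\tau$. Lemmas \ref{lem:occ}(i) and \ref{lem:hit} therefore give
$$|u_t(x)-\E_xu_t(X_\tau)|\le c\|f\|_1(1+\E_x\tau)\le c\|f\|_1(1+|x|).$$
Since $|X_\tau|\le\delta$ and $u_t$ is continuous, $\E_xu_t(X_\tau)\to u_t(0)$ as $\delta\to0$.
\end{proof}

\section{Proof of the main result}\label{S:proof}

{\it Step 1.} We show that, for every bounded measurable $f$ with compact support and every $T>0$,
\begin{equation}\label{eq:var}
\Var_\pi\Big(\int_0^Tf(X_t)dt\Big)\le cT\|f\|_1^2.
\end{equation}
Suppose first that $f\in C_c(\R)$. Proposition \ref{prop:shift} and Lemma \ref{lem:occ}(ii) imply
$$\Big|u_t(y)-\int_\R u_t\,d\pi\Big|\le c\|f\|_1(1+|y|),\qquad t\ge0,\ y\in\R.$$
By the Markov property, stationarity and Lemma \ref{lem:occ}(iii),
\begin{align*}
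\Var_\pi\Big(\int_0^Tf(X_t)dt\Big)&=2\int_0^T\Cov_\pi\Big(f(X_s),\int_s^Tf(X_t)dt\Big)ds\\
&=2\int_0^T\!\int_\R f(y)\Big(u_{T-s}(y)-\int_\R u_{T-s}\,d\pi\Big)\pi(dy)\,ds\\
&\le cT\|f\|_1\int_\R(1+|y|)|f(y)|\,\pi(dy)\le cT\|f\|_1^2.
\end{align*}
For general $f$, choose $f_n\in C_c(\R)$ with $|f_n|\le\|f\|_\infty$ and $f_n\to f$ in $L^1(dy+\pi)$. Then $\|f_n\|_1\to\|f\|_1$ and
$$\E_\pi\Big[\Big(\int_0^T(f_n-f)(X_t)dt\Big)^2\Big]\le T^2\int_\R(f_n-f)^2d\pi\to0,$$
so \eqref{eq:var} passes to the limit.

\vskip 5pt
\noindent{\it Step 2.} The function $f(y)=\frac1hK(\frac{x-y}h)$ satisfies $\|f\|_1=\|K\|_1$ for all $x$ and $h$. Hence \eqref{eq:var} gives
$$\Var_\pi(\hat\mu_{h,T}(x))\le\frac{c\|K\|_1^2}T.$$
For the bias, we expand $\mu$ at $x$ to order $k$. The polynomial terms vanish by the moment conditions on $K$, and the H\"older condition bounds the remainder:
$$|\E_\pi\hat\mu_{h,T}(x)-\mu(x)|=\Big|\int_{-1}^1K(y)\big(\mu(x-hy)-\mu(x)\big)dy\Big|\le\frac{\mathcal L\|K\|_1}{k!}h^\beta.$$
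Adding the variance and the squared bias gives \eqref{eq:main}. If $T\ge1$ and $h=T^{-1/2}$, then $h^{2\beta}=T^{-\beta}\le\frac1T$. This proves Theorem \ref{th:main}. \qed

\begin{remark}\label{rem:pi}
Conditions {\bf H1}--{\bf H3} already ensure that $\pi$ exists, is unique and has a density. Applying \eqref{eq:dynkin} and \eqref{eq:moment} with $X_0=0$, and letting $n\to\infty$, we get $\E_0\int_0^t|X_s|ds\le ct$. The time averages of the laws of $X_s$ are therefore tight. Their limit points as $t\to\infty$ are invariant, because the semigroup preserves bounded continuous functions (the Krylov--Bogoliubov argument). For any invariant $\pi$, integrating Proposition \ref{prop:shift} against $\pi$ gives $\int f\,d\pi=\lim_{t\to\infty}u_t(0)/t$ for all $f\in C_c(\R)$, so $\pi$ is unique. By Lemma \ref{lem:occ}(iii) it has a bounded density.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AT} Aldous, D.J., Thorisson, H. (1993). Shift-coupling. \emph{Stochastic Process. Appl.} 44, 1--14.

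\bibitem{AG} Amorino, C., Gloter, A. (2021). Invariant density adaptive estimation for ergodic jump-diffusion processes over anisotropic classes. \emph{J. Statist. Plann. Inference} 213, 106--129.

\bibitem{AN} Amorino, C., Nualart, E. (2022). Optimal convergence rates for the invariant density estimation of jump-diffusion processes. \emph{ESAIM Probab. Stat.} 26, 126--151. arXiv:2101.08548.

\bibitem{App} Applebaum, D. (2009). \emph{L\'evy Processes and Stochastic Calculus}, 2nd edition. Cambridge University Press.

\bibitem{CL} Castellana, J.V., Leadbetter, M.R. (1986). On smoothed probability density estimation for stationary processes. \emph{Stochastic Process. Appl.} 21, 179--193.

\bibitem{CW} Chen, M.-F., Wang, F.-Y. (1997). Estimation of spectral gap for elliptic operators. \emph{Trans. Amer. Math. Soc.} 349, 1239--1267.

\bibitem{CHXZ} Chen, Z.-Q., Hu, E., Xie, L., Zhang, X. (2017). Heat kernels for non-symmetric diffusion operators with jumps. \emph{J. Differential Equations} 263, 6576--6634.

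\bibitem{DST} Dexheimer, N., Strauch, C., Trottner, L. (2020). Mixing it up: A general framework for Markovian statistics. arXiv:2011.00308.

\bibitem{Ebe} Eberle, A. (2016). Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166, 851--886.

\bibitem{GM} Glynn, P.W., Meyn, S.P. (1996). A Liapounov bound for solutions of the Poisson equation. \emph{Ann. Probab.} 24, 916--931.

\bibitem{Kry} Krylov, N.V. (1971). On an inequality in the theory of stochastic integrals. \emph{Theory Probab. Appl.} 16, 438--448.

\bibitem{Kut} Kutoyants, Y.A. (2004). \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer.

\bibitem{Maj} Majka, M.B. (2017). Coupling and exponential ergodicity for stochastic differential equations driven by L\'evy processes. \emph{Stochastic Process. Appl.} 127, 4083--4125.

\bibitem{Mas} Masuda, H. (2007). Ergodicity and exponential $\beta$-mixing bounds for multidimensional diffusions with jumps. \emph{Stochastic Process. Appl.} 117, 35--56.

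\bibitem{Mel} Melnikov, A.V. (1983). Stochastic equations and Krylov's estimates for semimartingales. \emph{Stochastics} 10, 81--102.

\bibitem{RR} Roberts, G.O., Rosenthal, J.S. (1997). Shift-coupling and convergence rates of ergodic averages. \emph{Comm. Statist. Stochastic Models} 13, 147--165.

\end{thebibliography}

\end{document}
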